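\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\xs}{x^\star}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{Robust phase retrieval has sharp spurious minima: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian measurements, the population objective of robust phase retrieval has no local minimizers besides the two solutions. Wang, D\'iaz, and Jiang showed that the empirical objective behaves differently. In each fixed dimension $d\ge4$, as the sample size $n$ grows, it has $\Omega(n^{d/2-1})$ sharp spurious local minimizers in expectation, and it has one with asymptotic probability at least $0.136$. We give a short, self-contained proof of both statements, with $1/5$ in place of $0.136$. The idea is to apply the second moment method to the volume of a set of points lying within $O(1/n)$ of a minimizer. The proof needs no Kac--Rice formula, no decomposition into regions, and no computer calculation.
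\end{abstract}

\section{Introduction}

A nonconvex objective is called benign when its only critical points are global minimizers and strict saddles. This property explains why local methods solve many smooth estimation problems \cite{SQW}, and it can often be passed from a population objective to its sample average \cite{MBM}. Saddle avoidance has a nonsmooth counterpart \cite{DD}, so one might expect the same picture for nonsmooth losses. Wang, D\'iaz, and Jiang \cite{WDJ} refuted this with robust phase retrieval, whose population and empirical objectives are
\begin{equation}\label{eq:objectives}
F(x)=\E\bigl|(a^\top x)^2-(a^\top\xs)^2\bigr|\qquad\text{and}\qquad F_n(x)=\frac1n\sum_{i=1}^n\bigl|(a_i^\top x)^2-(a_i^\top\xs)^2\bigr|.
\end{equation}
Here $\xs\in\R^d$ is a unit vector and $a,a_1,\dots,a_n$ are independent $N(0,I_d)$ vectors.

Their proof is long. It counts pairs of minimizers with a two-point Kac--Rice formula, whose density becomes singular when the two minimizers share a measurement and approach each other. The pairs are sorted by the number of shared measurements and into three regions, each with its own estimates. The final constant is certified by interval arithmetic. This leaves the following question.
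\begin{center}
\fbox{\emph{Is there a short argument for these minimizers that can be checked by hand?}}
\end{center}
We give such an argument.

\paragraph{Population objective.} The critical points of $F$ are $\pm\xs$, the origin, and a sphere $\cS$ of radius $\tau\approx0.44$ in the hyperplane orthogonal to $\xs$ \cite{DDP}. All but $\pm\xs$ are strict saddles \cite{WDJ}. We need only the linearization of $\nabla F$ at $\cS$, which we rederive.

\paragraph{Empirical landscape.} Let $M_{d,n}$ be the number of sharp spurious local minimizers of $F_n$. For every fixed $d\ge4$, Theorem~\ref{thm:main} gives
\[
\E M_{d,n}=\Omega(n^{d/2-1})\qquad\text{and}\qquad\liminf_{n\to\infty}\PP(M_{d,n}>0)>\tfrac15 .
\]
This contains the main theorem of \cite{WDJ}, which is Theorem~3.3 there. Three changes shorten the proof.
\begin{enumerate}
\item (\textbf{Volume in place of a count}) We ask the active residuals to vanish within $O(1/n)$ of a test point. This event has positive probability, so no conditional densities arise, and a union bound disposes of shared measurements.
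\item (\textbf{One estimate for all pairs}) A single covariance inequality covers close and distant test points alike. It leads to an integrable majorant, so the second moment is bounded by Fatou's lemma.
\item (\textbf{One substitution for all dimensions}) The limiting moment ratio is an angular integral depending on $d$. A change of variables bounds it by $5$ for every $d$ at once.
\end{enumerate}

\paragraph{Intuition.} The kinks of $F_n$ lie on $2n$ hyperplanes. Near $\cS$, a ball of radius $1/n$ has a fixed chance of containing a point where $d$ of them meet. That point is a sharp minimizer if the gradients of the other $n-d$ losses nearly cancel. Their sum fluctuates on the scale $\sqrt n$, so this has probability of order $n^{-d/2}$ provided that its mean is $O(\sqrt n)$. The mean is that small within distance $n^{-1/2}$ of $\cS$, a region that holds about $n^{d-1}$ such balls. One therefore expects $n^{d/2-1}$ minimizers.

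\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:strategy} reduces the theorem to four statements, and Section~\ref{sec:conclusion} notes what remains open. The appendix supplies the deferred proofs in full.

\subsection*{Related work}

\paragraph{The original proof.} The only earlier proof we know is that of \cite{WDJ}, and we owe it our overall plan: a second moment in an $n^{-1/2}$-tube around $\cS$, evaluated by a local limit theorem and reduced to the tangential part of a Gaussian field. We also borrow the model basis in Appendix~\ref{app:corner}, the correlations $q$ and $r$ and their Hermite series in Appendix~\ref{app:ratio}, the increment bound \eqref{eq:slab}, and the device of halving the sample to combine a drift estimate with Esseen's inequality. No result of \cite{WDJ} is assumed.

\paragraph{Empirical landscapes.} For smooth losses, \cite{LTW} studies population-to-empirical transfer when the population Hessian is degenerate. The paper \cite{MBB} uses Kac--Rice formulas to study smooth phase retrieval in high dimension. For the nonsmooth loss with noisy data, \cite{LRZ} describes the stationary points close to $\pm\xs$.

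\paragraph{Probabilistic tools.} Approximating a count of zeros by a volume goes back to Kac \cite{Kac}; we keep the resolution at $1/n$ instead of sending it to zero. Our small-ball estimates use the Fourier arguments of Esseen \cite{Esseen}, Shepp \cite{Shepp}, and Stone \cite{Stone}, arranged as in \cite[Section~3.5]{Durrett}. Two-point gradient covariances on a sphere, as in \eqref{eq:cross}, are familiar from spin glasses \cite{Subag}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.} The dimension $d\ge4$ is fixed, and $\omega_d$ is the volume of the unit ball in $\R^d$. Let $\bS$ be the unit sphere of $(\xs)^\perp$, with uniform probability measure $\mathrm du$. For $u,v\in\bS$ we always write
\[
c=u^\top v\qquad\text{and}\qquad s=\sqrt{1-c^2}.
\]
Under $\mathrm du\dd v$, the angle $\theta=\arccos|c|$ has density proportional to $\sin^{d-3}\theta$ on $[0,\pi/2]$. Constants hidden in $\lesssim$ depend only on $d$ and on the tube width $K$ introduced in Section~\ref{sec:strategy}.

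\paragraph{Gaussian facts.} The length $\norm a$ is independent of the direction $a/\norm a$. Since $d\ge4$, the projection of this direction on a line or a plane has a bounded density. For $\xi,\zeta\in\R^d$,
\begin{equation}\label{eq:wick}
\norm\xi^2\norm\zeta^2\le\E\bigl[(a^\top\xi)^2(a^\top\zeta)^2\bigr]\le3\norm\xi^2\norm\zeta^2.
\end{equation}
If $X,Y$ are jointly Gaussian, standard, and have correlation $t$, and $f$ is even with $\E f(X)^2<\infty$, then
\begin{equation}\label{eq:gauss}
\E|XY|=\frac2\pi\bigl(\sqrt{1-t^2}+t\arcsin t\bigr)\qquad\text{and}\qquad\E[f(X)f(Y)]=\sum_{j\ge0}\widehat f_{2j}^{\,2}\,t^{2j},
\end{equation}
where $\widehat f_k$ are the coefficients of $f$ in the orthonormal Hermite basis; see \cite{Nabeya} and \cite[Chapter~11]{OD}.

\paragraph{Nonsmooth analysis.} We call $\bar x$ a \emph{sharp local minimizer} if $F_n(\bar x+h)-F_n(\bar x)\ge\varepsilon\norm h$ for some $\varepsilon>0$ and all small $h$. It is \emph{spurious} if $F_n(\bar x)>0=\min F_n$. Define
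\[
\rho_x(a)=(a^\top x)^2-(a^\top\xs)^2,\quad\sigma_x=\sign\rho_x,\quad Z_x(a)=\sigma_x(a)(a^\top x)a,\quad S_m(x)=\sum_{i=1}^mZ_x(a_i).
\]
Where the residual $\rho_x(a)$ is nonzero, $2Z_x(a)$ is the gradient of its absolute value. The measurements whose residual vanishes somewhere within distance $t$ of $x$ form the cone
\[
L(x,t)=\bigl\{a:\min\nolimits_\pm|a^\top(x\pm\xs)|\le t\norm a\bigr\}.
\]
For $\norm x,\norm y\le1/2$, we have
\begin{equation}\label{eq:slab}
\PP(a\in L(x,t))\lesssim t\qquad\text{and}\qquad\E\norm{Z_x-Z_y}^2\lesssim\norm{x-y}.
\end{equation}
The first bound follows from the bounded density above. For the second, the signs $\sigma_x$ and $\sigma_y$ agree off $L(x,\norm{x-y})$. Hence $\norm{Z_x-Z_y}\le\norm a^2(\norm{x-y}+\one_{L(x,\norm{x-y})})$, and the two factors are independent.

\section{The landscape near the saddle sphere}\label{sec:results}

\subsection{Population landscape}

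Let $\tau$ be the root of $\arctan\tau+\tau/(1+\tau^2)=\pi/4$, and put $\cS=\tau\bS$ and $\kappa=8\tau/[\pi(1+\tau^2)^2]$. For $z\in\R^2$ and $u\in\bS$, define
\[
x_n(z,u)=\tau u+n^{-1/2}(z_1\xs+z_2u)\qquad\text{and}\qquad\lambda(z,u)=\kappa(z_1\xs-z_2u).
\]
The following computation is known \cite{DDP,WDJ}; Appendix~\ref{app:pop} repeats it.

\begin{proposition}\label{prop:pop}
We have $\sqrt2-1<\tau<1/\sqrt5$ and $\E Z_{\tau u}=0$. Uniformly over $u\in\bS$ and bounded $z$,
\[
\E Z_{x_n(z,u)}=-n^{-1/2}\lambda(z,u)+O(1/n).
\]
\end{proposition}

\subsection{Empirical landscape}

\begin{thm}[Sharp spurious local minima]\label{thm:main}
Let $d\ge4$, let $\xs\in\R^d$ be a unit vector, and let $M_{d,n}$ be the number of sharp spurious local minimizers of the objective $F_n$ in \eqref{eq:objectives}. There is a constant $c_d>0$, depending only on $d$, for which the following hold.
\begin{enumerate}
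\item \textup{(\textbf{Expected number})} $\displaystyle\liminf_{n\to\infty}n^{1-d/2}\,\E M_{d,n}\ge c_d$.
\item \textup{(\textbf{Probability of existence})} $\displaystyle\liminf_{n\to\infty}\PP(M_{d,n}>0)>1/5$.
\end{enumerate}
For a suitable $C_d$, both remain true if only minimizers within distance $C_dn^{-1/2}$ of $\cS$ are counted.
\end{thm}

\section{Proof strategy}\label{sec:strategy}

Fix a tube width $K\ge1$ and a resolution $0<\eta\le1/(2d)$, both to be chosen in terms of $d$ at the end. Set
\[
\Lambda=[-K,K]^2\times\bS,\qquad T_n=x_n(\Lambda),\qquad L_x=L(x,\eta/n).
\]
We always take $n$ large in terms of $d$ and $K$. In particular, $2/5\le\norm x\le1/2$ on $T_n$.

\paragraph{A certificate for a nearby minimizer.} Let $R$ be a large constant depending only on $d$. We call $(b_1,\dots,b_d)$ a \emph{corner at $x$} if all $\norm{b_j}\le R$ and some $\bar x$ with $\norm{\bar x-x}\le\eta/n$ satisfies
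\begin{equation}\label{eq:corner}
\rho_{\bar x}(b_j)=0\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j=1}^d|b_j^\top\bar x|\,|b_j^\top h|\ge3\norm h\ \text{ for all }h\in\R^d.
\end{equation}
Every member of a corner lies in $L_x$. Let $p_n(x)$ be the probability that $(a_1,\dots,a_d)$ is a corner at $x$. Let $E_x$ be the event that some set $I$ of $d$ indices has these properties:
\begin{enumerate}[label=(\alph*)]
\item $(a_i)_{i\in I}$ is a corner at $x$;
\item $\norm{\sum_{i\notin I}Z_x(a_i)}\le1$;
\item $a_i\notin L_x$ for all $i\notin I$, and $\sum_{i\notin I}\norm{a_i}^2\le2dn$.
\end{enumerate}
At most one set qualifies, namely $I=\{i:a_i\in L_x\}$.

\begin{lemma}[Corners]\label{lem:corner}
For $x\in T_n$ we have $p_n(x)\gtrsim(\eta/n)^d$. On $E_x$, the objective $F_n$ has a sharp spurious local minimizer within distance $\eta/n$ of $x$.
\end{lemma}

We measure the set of certified points by the weighted volume
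\[
N_n=\int_\Lambda Y_n(x_n(z,u))\dd z\dd u,\qquad\text{where}\qquad Y_n(x)=\frac{n^{d/2}\,\one_{E_x}}{\omega_d\binom ndp_n(x)}.
\]
Let $M'\le M_{d,n}$ count the sharp spurious local minimizers within $2Kn^{-1/2}$ of $\cS$. By Lemma~\ref{lem:corner}, $Y_n\lesssim\eta^{-d}n^{d/2}$, and the points of $T_n$ where $Y_n\ne0$ are covered by $M'$ balls of radius $\eta/n$. In cylindrical coordinates, $\mathrm dz\dd u\lesssim n\dd x$. Therefore
\begin{equation}\label{eq:volume}
N_n\lesssim n^{1-d/2}M'.
\end{equation}

\paragraph{The two moments.} Let $\varphi_u$ and $\varphi_{u,v}$ be the centered Gaussian densities with the covariances of $Z_{\tau u}(a)$ and $(Z_{\tau u}(a),Z_{\tau v}(a))$. These covariances are nonsingular for $u\ne\pm v$; see Appendix~\ref{app:cov}. To handle condition (b) at two points, put
\[
\pi_n(x,y)=\max_{n-2d\le m\le n}\ \sup_{\norm b,\norm{b'}\le dR^2}\PP\bigl(\norm{S_m(x)+b}\le1,\ \norm{S_m(y)+b'}\le1\bigr).
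\]

\begin{lemma}[Small-ball estimates]\label{lem:ball}
Let $x=x_n(z,u)$ and $y=x_n(w,v)$ with $(z,u),(w,v)\in\Lambda$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item Uniformly in these parameters, in $n-2d\le m\le n$, and in $b\in\R^d$,
\[
n^{d/2}\,\PP(\norm{S_m(x)+b}\le1)\lesssim1\qquad\text{and}\qquad n^d\pi_n(x,y)\lesssim s^{1/8-d/2}\,\bigl||z_1|-|w_1|\bigr|^{-1/2}.
\]
\item For fixed parameters with $u\ne\pm v$,
\[
n^{d/2}\,\PP(\norm{S_{n-d}(x)}\le1)\to\omega_d\,\varphi_u(\lambda(z,u))\quad\text{and}\quad n^d\pi_n(x,y)\to\omega_d^2\,\varphi_{u,v}(\lambda(z,u),\lambda(w,v)).
\]
\end{enumerate}
\end{lemma}

Integrating the two limiting densities over a tube of infinite width gives
\[
\cI=\int_{\R^2\times\bS}\varphi_u(\lambda(z,u))\dd z\dd u,\qquad\cJ=\int_{(\R^2\times\bS)^2}\varphi_{u,v}(\lambda(z,u),\lambda(w,v))\dd z\dd u\dd w\dd v.
\]

\begin{proposition}[Moments]\label{prop:moments}
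There is a constant $C$, depending only on $d$ and $K$, such that
\[
\liminf_{n\to\infty}\E N_n\ge\int_\Lambda\varphi_u(\lambda(z,u))\dd z\dd u-C\eta\qquad\text{and}\qquad\limsup_{n\to\infty}\E N_n^2\le\cJ.
\]
\end{proposition}

\paragraph{A ratio bound for every dimension.} The last ingredient concerns only Gaussian densities.

\begin{proposition}[Moment ratio]\label{prop:ratio}
For every $d\ge4$, we have $0<\cJ<5\cI^2<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two propositions, we can choose $K$ large and then $\eta$ small so that $\liminf\E N_n>\sqrt{\cJ/5}$. By rotational invariance, these choices and $\cJ$ depend only on $d$. Taking expectations in \eqref{eq:volume} proves the first claim for $M'$. By \eqref{eq:volume} and the Cauchy--Schwarz inequality,
\[
\liminf_{n\to\infty}\PP(M'>0)\ge\liminf_{n\to\infty}\PP(N_n>0)\ge\liminf_{n\to\infty}\frac{(\E N_n)^2}{\E N_n^2}>\frac15 .
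\]
Since $M_{d,n}\ge M'$, the theorem follows with $C_d=2K$.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

Working at the spacing of the kinks reduces the existence of spurious minimizers to small-ball estimates for sums of independent vectors. The gain from $0.136$ to $1/5$ comes from widening the tube. Our bound on $\cJ/\cI^2$ was chosen for ease of checking, and it is weaker than the computer-certified value $3.054$ in \cite[Appendix~C.5]{WDJ}. As in that paper, the measurements are Gaussian and noiseless, $d$ is fixed, and no rate in $n$ is obtained. We neither use nor reprove the separate classification of critical points in \cite[Theorem~3.2]{WDJ}. Our argument does not decide whether $\PP(M_{d,n}>0)$ tends to one.

\section{Use of AI}

An AI model found the argument and wrote this note. The proofs have not been formally verified.

\appendix
\bigskip\noindent
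Appendix~\ref{app:pop} treats the population objective. Appendix~\ref{app:main} proves Lemma~\ref{lem:corner} and Propositions~\ref{prop:moments} and~\ref{prop:ratio}. Appendix~\ref{app:tools}, which does not rely on Appendix~\ref{app:main}, proves Lemma~\ref{lem:ball}.

\section{Proof of Proposition~\ref{prop:pop}}\label{app:pop}

The function $\phi(r)=\arctan r+r/(1+r^2)-\pi/4$ has derivative $2/(1+r^2)^2>0$. We have $\phi(\sqrt2-1)=\sqrt2/4-\pi/8<0$, while $\arctan r\ge r-r^3/3$ gives $\phi(1/\sqrt5)\ge53/(30\sqrt5)-\pi/4>0$. This locates $\tau$.

Let $x=t\xs+ru$ with $r>0$, and put $g=t^2+r^2-1$. Since $\rho_x(a)=a^\top(x-\xs)\cdot a^\top(x+\xs)$, the first identity in \eqref{eq:gauss} gives
\[
F(x)=\psi(t,r)=\Psi(g,r),\qquad\text{where}\qquad\Psi(g,r)=\frac2\pi\Bigl(2r+g\arctan\frac g{2r}\Bigr).
\]
Thus $\psi$ is smooth, $\psi_t=2t\Psi_g$, and $\psi_r=2r\Psi_g+\Psi_r$. At $t=0$ we have $\arctan(g/2r)=2\arctan r-\pi/2$, so
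\[
\Psi_g=\frac2\pi\Bigl(2\arctan r-\frac\pi2+\frac{2r(r^2-1)}{(1+r^2)^2}\Bigr),\qquad\Psi_r=\frac{16r^2}{\pi(1+r^2)^2},\qquad\psi_r=\frac{8r}\pi\phi(r).
\]
At $(0,\tau)$ this yields $\psi_t=\psi_r=\psi_{tr}=0$, $\psi_{rr}=2\kappa$, and $\psi_{tt}=2\Psi_g=-\Psi_r/\tau=-2\kappa$. By dominated convergence, $2\E Z_x=\nabla F(x)=\psi_t\xs+\psi_ru$. Expanding $\psi_t$ and $\psi_r$ at $(0,\tau)$ completes the proof.\qed

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Corners: proof of Lemma~\ref{lem:corner}}\label{app:corner}

Let $x=x_n(z,u)$, and let $t_1,\dots,t_{d-2}$ be an orthonormal basis of $\{\xs,u\}^\perp$. The vectors
\[
u-\tau\xs,\qquad u+\tau\xs,\qquad u+\tau\xs+t_1,\quad\dots,\quad u+\tau\xs+t_{d-2}
\]
form a basis of $\R^d$, and each has inner product $\tau$ with $\tau u$. The $j$th is orthogonal to $\tau u-\epsilon_j\xs$, where $\epsilon_1=-1$ and $\epsilon_j=1$ for $j\ge2$. Multiplying them by a large constant gives vectors $b_j^0$ that satisfy \eqref{eq:corner} at $\bar x=\tau u$ with $4$ in place of $3$. Set $R=1+\max_j\norm{b_j^0}$.

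By continuity, there is $\varepsilon\in(0,1)$ with the following property. If $\norm{b_j-b_j^0}\le\varepsilon$ for all $j$ and $\norm{\bar x-\tau u}\le\varepsilon$, then the inequality in \eqref{eq:corner} holds and $\max_j|b_j^\top h|\ge\varepsilon\norm h$ for all $h$. By rotation, $R$ and $\varepsilon$ depend only on $d$. Now suppose that, for each $j$,
\begin{equation}\label{eq:box}
\norm{b_j-b_j^0}\le\varepsilon\qquad\text{and}\qquad|b_j^\top(x-\epsilon_j\xs)|\le\varepsilon\eta/n.
\end{equation}
Then the solution $\bar x$ of the $d$ equations $b_j^\top(\bar x-\epsilon_j\xs)=0$ lies within $\eta/n$ of $x$, and so $(b_j)$ is a corner at $x$. For large $n$, the hyperplane $(x-\epsilon_j\xs)^\perp$ passes within $\varepsilon/2$ of $b_j^0$. Hence \eqref{eq:box} has Gaussian probability $\gtrsim\eta/n$ for each $j$, and $p_n(x)\gtrsim(\eta/n)^d$.

Next, suppose that $E_x$ holds with index set $I$, and take $\bar x$ from \eqref{eq:corner}. By (c), each residual with $i\notin I$ has the same nonzero sign at $x$ and $\bar x$. So $F_n(\bar x)>0$, and near $\bar x$ the sum of these losses is a quadratic polynomial. By (b) and (c), its gradient at $\bar x$ has norm at most $2(1+2dn\cdot\eta/n)\le4$. For $i\in I$ we have $|\rho_{\bar x+h}(a_i)|\ge2|a_i^\top\bar x||a_i^\top h|-(a_i^\top h)^2$. Adding up,
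\[
n\bigl(F_n(\bar x+h)-F_n(\bar x)\bigr)\ge6\norm h-4\norm h-\sum_{i=1}^n(a_i^\top h)^2\ge\norm h
\]
for all sufficiently small $h$.\qed

\subsection{Moments: proof of Proposition~\ref{prop:moments}}

Write $x=x_n(z,u)$ and $y=x_n(w,v)$.

\paragraph{First moment.} The set $I$ in $E_x$ is unique, and for a given $I$ condition (a) is independent of (b) and (c). Hence $\E Y_n(x)=n^{d/2}\omega_d^{-1}\PP(\text{(b) and (c)})$, computed for any fixed $I$. The last condition in (c) fails with exponentially small probability. A union bound over the other conditions gives
\[
\PP(\text{(b) and (c)})\ge\PP(\norm{S_{n-d}(x)}\le1)-n\,\PP(a\in L_x)\sup_b\PP(\norm{S_{n-d-1}(x)+b}\le1)-o(n^{-d/2}).
\]
By \eqref{eq:slab} and Lemma~\ref{lem:ball}(I), the middle term is $\lesssim\eta n^{-d/2}$. Lemma~\ref{lem:ball}(II) and Fatou's lemma on $\Lambda$ give the first claim.

\paragraph{Second moment.} Drop condition (c), and sum over the index sets $I$ for $x$ and $J$ for $y$. Given the two corners, each sum in (b) consists of the $n-|I\cup J|$ terms from the remaining measurements plus a fixed vector of norm at most $dR^2$. Therefore
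\[
\PP(E_x\cap E_y)\le\pi_n(x,y)\sum_{I,J}\PP\bigl((a_i)_{i\in I}\text{ is a corner at }x,\ (a_i)_{i\in J}\text{ is a corner at }y\bigr).
\]
Disjoint pairs contribute at most $\binom nd^2p_n(x)p_n(y)$ to the sum. Put $\Delta_n=n\,\PP(a\in L_x\cap L_y)\lesssim1$. There are at most $n^{2d-j}$ pairs with $|I\cap J|=j\ge1$, and by \eqref{eq:slab} they contribute at most
\[
\bigl(n\,\PP(a\in L_x)\bigr)^{d-j}\bigl(n\,\PP(a\in L_y)\bigr)^{d-j}\Delta_n^j\lesssim\Delta_n.
\]
Since $\binom ndp_n\gtrsim\eta^d$, we obtain
\begin{equation}\label{eq:pair}
\E[Y_n(x)Y_n(y)]\le\bigl(1+O(\eta^{-2d}\Delta_n)\bigr)\,\omega_d^{-2}\,n^d\pi_n(x,y).
\end{equation}

Fix parameters with $u\ne\pm v$. Each of the four pairs $(x\pm\xs,y\pm\xs)$ converges to a linearly independent pair. If $a\in L_x\cap L_y$, then the projection of $a/\norm a$ on the plane of one of these pairs lies in a parallelogram of area $O(n^{-2})$. Thus $\Delta_n\to0$, and by Lemma~\ref{lem:ball}(II) the right side of \eqref{eq:pair} tends to the integrand of $\cJ$.

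By Lemma~\ref{lem:ball}(I), that right side is also bounded by a fixed multiple of $s^{1/8-d/2}\bigl||z_1|-|w_1|\bigr|^{-1/2}$. This function is integrable on $\Lambda^2$, because $(d-3)+(1/8-d/2)>-1$ for $d\ge4$. The reverse Fatou lemma gives $\limsup\E N_n^2\le\cJ$.\qed

\subsection{Moment ratio: proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

\paragraph{Step 1: Reduction to an angular integral.} The map $z\mapsto\lambda(z,u)$ parametrizes $\operatorname{span}\{\xs,u\}$ with Jacobian $\kappa^2$. Integrating over $z$ therefore leaves $\kappa^{-2}$ times the density at zero of the Gaussian component in $\{\xs,u\}^\perp$. That component has covariance $\tau^2I_{d-2}$, so $\cI=\kappa^{-2}(2\pi\tau^2)^{1-d/2}$. In the same way, $\kappa^4\cJ$ is the average over $u,v$ of the joint density at zero of the components in $\{\xs,u\}^\perp$ and $\{\xs,v\}^\perp$.

To find their cross-covariance, condition on $a^\top\xs$ and apply \eqref{eq:gauss}. This shows that
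\[
\frac1{4\tau^4}\,\E\bigl[|\rho_{\tau u}(a)|\,|\rho_{\tau v}(a)|\bigr]
\]
is an even power series in $c$ with nonnegative, summable coefficients. Write its derivative as $q(c)=\sum_{j\ge0}q_jc^{2j+1}$, where $q_j\ge0$. For $|c|<1$, differentiate in $u$ along $h\in\{\xs,u\}^\perp$ and in $v$ along $h'\in\{\xs,v\}^\perp$. Dominated convergence gives
\begin{equation}\label{eq:cross}
\tau^{-2}\,\E\bigl[(h^\top Z_{\tau u})(h'^\top Z_{\tau v})\bigr]=q(c)\,h^\top h'+q'(c)(h^\top v)(h'^\top u).
\end{equation}
Complete $(v-cu)/s$ and $(cv-u)/s$ to orthonormal bases of the two spaces, using a common basis of $\{\xs,u,v\}^\perp$. In these bases, \eqref{eq:cross} is the matrix $\operatorname{diag}(r,q,\dots,q)$ with $r=cq-s^2q'$. Both $q^2$ and $r^2$ are even in $c$. So, with $k=d-3$, $c=\cos\theta$, and $s=\sin\theta$,
\begin{equation}\label{eq:ratio}
\frac{\cJ}{\cI^2}\int_0^{\pi/2}\sin^k\theta\dd\theta=\int_0^{\pi/2}\Bigl(\frac{s^2}{1-q^2}\Bigr)^{k/2}\frac{\mathrm d\theta}{\sqrt{1-r^2}}.
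\end{equation}

\paragraph{Step 2: A bound on $q$.} We claim that, for $0<c<1$,
\begin{equation}\label{eq:q}
0\le q\le c\,(1-s/4).
\end{equation}
The lower bound holds because $q_j\ge0$. For the upper bound, write $a^\top u=A+B$ and $a^\top v=A-B$. Here $A$ and $B$ are independent centered Gaussians with variances $(1+c)/2$ and $(1-c)/2$. Taking a unit vector $h=h'\perp\xs,u,v$ in \eqref{eq:cross} gives $q=\E[(A^2-B^2)\sigma_{\tau u}\sigma_{\tau v}]$. The two signs differ when $|a^\top\xs|/\tau$ lies between $|A+B|$ and $|A-B|$. Hence
\[
c-q=2\,\E[(A^2-B^2)D],\qquad\text{where}\qquad D=\tau\sqrt{2/\pi}\int_{||A|-|B||}^{|A|+|B|}e^{-\tau^2t^2/2}\dd t.
\]
The interval of integration has length $2\min\{|A|,|B|\}\ge2|AB|/(|A|+|B|)$, and the average of $t^2$ over it is at most $A^2+B^2$. By Jensen's inequality,
\[
D\ge D_0:=2\tau\sqrt{2/\pi}\,\frac{|AB|}{|A|+|B|}\,e^{-\tau^2(A^2+B^2)/2}.
\]
The difference $D-D_0$ is nonnegative and symmetric in $(A,B)$. Where $A^2>B^2$, the density of $(A,B)$ exceeds its value at the swapped point, since $A$ has the larger variance. Thus $\E[(A^2-B^2)(D-D_0)]\ge0$, and
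\[
c-q\ge4\tau\sqrt{2/\pi}\;\E\bigl[(A^2|B|-|A|B^2)\,e^{-\tau^2(A^2+B^2)/2}\bigr].
\]
Let $\Pi=(1+\tau^2\frac{1+c}2)(1+\tau^2\frac{1-c}2)\le(1+\tau^2/2)^2<1.21$. The exponential weight turns the law of $(A,B)$ into $\Pi^{-1/2}$ times a product Gaussian law. Its standard deviations $\alpha,\beta$ are given by $\alpha^{-2}=\frac2{1+c}+\tau^2$ and $\beta^{-2}=\frac2{1-c}+\tau^2$, so that
\[
\alpha\beta=\frac s{2\sqrt\Pi},\qquad\alpha^2-\beta^2=\frac c\Pi,\qquad\alpha+\beta\le\sqrt2.
\]
The last expectation equals $\Pi^{-1/2}\sqrt{2/\pi}\,\alpha\beta(\alpha-\beta)$. Since $\tau>\sqrt2-1$, this proves \eqref{eq:q}:
\[
c-q\ge\frac{2\sqrt2\,\tau}{\pi\Pi^2}\,cs\ge\frac{1.17}{4.61}\,cs\ge\frac{cs}4.
\]

\paragraph{Step 3: The two denominators.} Put $\gamma=2/5$. We claim that
\begin{equation}\label{eq:denominators}
1-q^2\ge s(s+\gamma c^2)\qquad\text{and}\qquad1-r^2\ge s/6.
\end{equation}
The first bound follows from \eqref{eq:q} and $(1-s/4)^2\le1-\gamma s$. If $r\ge0$, then $r\le cq\le q$, so $1-r^2\ge s(s+\gamma c^2)\ge\gamma s$. If $r<0$, we use the series
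\[
-r=\sum_{j\ge0}q_j\bigl(2j+1-(2j+2)c^2\bigr)c^{2j}.
\]
The factor multiplying $q_0$ is at most $1$. For $j\ge1$, the factor multiplying $q_j$ is largest at $c^2=\frac j{j+1}\cdot\frac{2j+1}{2j+2}$, where it equals
\[
2\Bigl(\frac j{j+1}\Bigr)^j\Bigl(1-\frac1{2j+2}\Bigr)^{j+1}\le e^{-1/2}.
\]
Letting $c\to0$ and $c\to1$ in \eqref{eq:q} gives $q_0\le3/4$ and $\sum_jq_j\le1$. Hence $-r\le\frac34+\frac14e^{-1/2}<0.91$, and $1-r^2>1/6$.

\paragraph{Step 4: Removing the dimension.} Define an increasing bijection $\theta\mapsto\vartheta$ of $(0,\pi/2)$ by $\cot\vartheta=c\sqrt{\gamma/s}$. Then
\[
\sin^2\vartheta=\frac s{s+\gamma c^2}\qquad\text{and}\qquad\frac1{\sqrt s}\,\frac{\mathrm d\theta}{\mathrm d\vartheta}=\frac{2s+2\gamma(1-s^2)}{\sqrt\gamma\,(1+s^2)}\le\sqrt{\frac{1+4\gamma^2}\gamma}=\sqrt{4.1}.
\]
The inequality is Cauchy--Schwarz, as $(2s)^2+(1-s^2)^2=(1+s^2)^2$. By \eqref{eq:denominators}, the right side of \eqref{eq:ratio} is at most $\sqrt{6\cdot4.1}\int_0^{\pi/2}\sin^k\vartheta\dd\vartheta$. This integral cancels the one on the left, so $\cJ/\cI^2\le\sqrt{24.6}<5$.\qed

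\section{Probabilistic tools}\label{app:tools}

Let $x=x_n(z,u)$ and $y=x_n(w,v)$ lie in $T_n$. We have $-y=x_n((-w_1,w_2),-v)$ and $Z_{-y}=-Z_y$, so Lemma~\ref{lem:ball} is unchanged when $y$ is replaced by $-y$. We may therefore assume that $c\ge0$. Put $\delta=s+1/n$. Since $\norm{u-v}^2\le2s$, we have $\norm{x-y}^2\lesssim\delta$.

\subsection{A covariance bound for all pairs}\label{app:cov}

At one point, \eqref{eq:wick} gives $\E(\xi^\top Z_x)^2\gtrsim\norm\xi^2$. The next lemma is the two-point version. Taking $z=w=0$ and $n\to\infty$ in it shows that $(Z_{\tau u},Z_{\tau v})$ has nonsingular covariance when $s>0$.

\begin{lemma}\label{lem:cov}
For all $\xi,\zeta\in\R^d$, the quantity $V=\E(\xi^\top Z_x+\zeta^\top Z_y)^2$ satisfies
\[
\norm{\xi+\zeta}^2+\delta\norm\xi^2\lesssim V+\norm\xi^2/n.
\]
\end{lemma}

\begin{proof}
Let $Q(a)=(a^\top\xi)(a^\top x)+(a^\top\zeta)(a^\top y)$. On the ball $\norm{a-\xs}\le1/4$ both residuals are negative, so $\xi^\top Z_x+\zeta^\top Z_y=-Q$ there. All norms on the space of quadratic forms are equivalent, and hence $\E Q^2\lesssim V$. Now consider the identities
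\begin{align*}
(a^\top(\xi+\zeta))(a^\top y)&=Q+(a^\top\xi)(a^\top(y-x)),\\
(\sigma_x-\sigma_y)(a^\top\xi)(a^\top x)&=\xi^\top Z_x+\zeta^\top Z_y-\sigma_yQ.
\end{align*}
By \eqref{eq:wick}, the first gives $\norm{\xi+\zeta}^2\lesssim V+\delta\norm\xi^2$. The second gives
\[
G:=\E\bigl[(a^\top\xi)^2(a^\top x)^2\one_{\{\sigma_x\ne\sigma_y\}}\bigr]\lesssim V.
\]
It remains to show that $G\gtrsim s\norm\xi^2$.

Write $a=t\xs+g$, $\xi=\xi_0\xs+\xi'$, and $x=x_0\xs+x'$, with $g,\xi',x'\perp\xs$. Set $x_\pm=x'/(1\mp x_0)$, and define $y_\pm$ in the same way. Then $x_\pm$ and $y_\pm$ are positive multiples of $u$ and $v$, of length $\tau+O(n^{-1/2})$, and
\[
\rho_x(a)=(1-x_0^2)(g^\top x_+-t)(g^\top x_-+t).
\]
Choose coordinates on $(\xs)^\perp$ in which $u=(1,0,\dots,0)$ and $v=(c,s,0,\dots,0)$, and restrict to $g\in[1,2]^{d-1}$. Then $g^\top u\ge1$ and $g^\top v\ge1$. So $\sigma_x\ne\sigma_y$ for $t$ in two disjoint intervals, one with endpoints $g^\top x_+,g^\top y_+$ and one with endpoints $-g^\top x_-,-g^\top y_-$. On these intervals $a$ is bounded, so the Gaussian density and $a^\top x$ are both $\gtrsim1$.

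The mean square of an affine function over an interval is at least a quarter of its squared value at an endpoint. Applying this to $t\mapsto a^\top\xi$ gives
\[
G\gtrsim\sum_\pm\int_{[1,2]^{d-1}}\bigl|g^\top(x_\pm-y_\pm)\bigr|\,\bigl(g^\top(\xi'\pm\xi_0x_\pm)\bigr)^2\dd g\gtrsim\sum_\pm\norm{x_\pm-y_\pm}\,\norm{\xi'\pm\xi_0x_\pm}^2.
\]
The last step holds because $\int_{[1,2]^{d-1}}|g^\top h|(g^\top h')^2\dd g$ is a continuous positive function of the unit vectors $h,h'$. Finally, $\norm{x_\pm-y_\pm}\ge s\norm{y_\pm}\gtrsim s$. The two vectors $\xi'\pm\xi_0x_\pm$ differ by $\xi_0(x_++x_-)$, so their norms control $|\xi_0|$ and then $\norm{\xi'}$. Hence $G\gtrsim s\norm\xi^2$.
\end{proof}

\subsection{Small-ball estimates: proof of Lemma~\ref{lem:ball}}

Let $W$ be either $Z_x$ or $(Z_x,Z_y)$, and let $\ell\in\{d,2d\}$ be its dimension. Consider
\[
U=b+\sum_{i=1}^mW(a_i),\qquad\text{with }n/3\le m\le n\text{ and }b\in\R^\ell.
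\]

\paragraph{Step 1: Two Fourier formulas.} We have $W(a)=\norm a^2W(\hat a)$, where $\hat a=a/\norm a$ and $W(\hat a)$ is bounded. Integrate out the $\chi_d^2$ variable $\norm a^2$ first. For $\xi$ in any fixed bounded set, this gives
\begin{equation}\label{eq:char}
\bigl|\E e^{i\xi^\top W}\bigr|\le\E\Bigl[\bigl(1+4(\xi^\top W(\hat a))^2\bigr)^{-d/4}\Bigr]\le1-\varepsilon\,\E(\xi^\top W)^2\le e^{-\varepsilon\E(\xi^\top W)^2},
\end{equation}
where $\varepsilon>0$ depends only on $d$ and that set. Next, let $k$ be the density of the sum of two independent uniform points of $[-1,1]^\ell$. It is continuous and supported in $[-2,2]^\ell$. Its Fourier transform $H(t)=\prod_j(\sin t_j/t_j)^2$ is nonnegative, integrable, and $\gtrsim1$ on $[-1,1]^\ell$. By Fubini's theorem,
\begin{equation}\label{eq:fourier}
\E\bigl[H(U)e^{i\nu^\top U}\bigr]=\int k(\xi-\nu)\,\E e^{i\xi^\top U}\dd\xi\qquad\text{for all }\nu\in\R^\ell.
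\end{equation}

\paragraph{Step 2: Upper bounds.} Taking $\nu=0$ gives Esseen's bound
\[
\PP(U\in[-1,1]^\ell)\lesssim\int_{[-2,2]^\ell}e^{-\varepsilon m\E(\xi^\top W)^2}\dd\xi.
\]
For $W=Z_x$ this is $\lesssim n^{-d/2}$, which is the first bound in (I). For $W=(Z_x,Z_y)$, apply Lemma~\ref{lem:cov}. Its error term $\norm\xi^2/n$ changes the exponent by $O(1)$. So, for some $\varepsilon'\gtrsim1$ and uniformly in $b$,
\begin{equation}\label{eq:esseen}
\PP(U\in[-1,1]^{2d})\lesssim\int_{\R^{2d}}e^{-\varepsilon'n(\norm{\xi+\zeta}^2+\delta\norm\xi^2)}\dd\xi\dd\zeta\lesssim n^{-d}\delta^{-d/2}.
\end{equation}

This already yields an integrable majorant when $d\ge5$. The extra factor in (I), needed for $d=4$, comes from the drift along $\xs$. Assume that $t=|z_1-w_1|>0$, and put
\[
D_i=\sign(z_1-w_1)\,\bigl(Z_y(a_i)-Z_x(a_i)\bigr)^\top\xs.
\]
By Proposition~\ref{prop:pop} and \eqref{eq:slab}, $\E D_i=\kappa tn^{-1/2}+O(1/n)$ and $\operatorname{Var}D_i\lesssim\sqrt\delta$. On the event defining $\pi_n(x,y)$, we have $\sum_{i\le m}D_i\le2(dR^2+1)$. Split the $m$ indices into two groups of size at least $n/3$. The sum of the $D_i$ over at least one group is then at most $dR^2+1$.

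Let $X$ be the sum over a given group. The inequality $X\le dR^2+1$ forces $t\sqrt n\lesssim1+|X-\E X|$. By Chebyshev's inequality,
\[
\PP(X\le dR^2+1)\lesssim\min\Bigl\{1,\frac{1+n\sqrt\delta}{nt^2}\Bigr\}\lesssim\Bigl(\frac{\sqrt\delta}{t^2}\Bigr)^{1/4}.
\]
Condition on this group and apply \eqref{eq:esseen} to the other. Summing over the two choices of group gives $n^d\pi_n(x,y)\lesssim\delta^{1/8-d/2}t^{-1/2}$. Since $\delta\ge s$ and $t\ge\bigl||z_1|-|w_1|\bigr|$, this proves (I).

\paragraph{Step 3: Limits.} Fix $(z,u)$ and $(w,v)$ with $u\ne\pm v$, and take any sequences $m=n-O(1)$ and $b=O(1)$. According to the choice of $W$, let $\varphi$ be $\varphi_u$ or $\varphi_{u,v}$, and let $\lambda$ be $\lambda(z,u)$ or $(\lambda(z,u),\lambda(w,v))$. By \eqref{eq:slab}, $W$ converges in $L^2$ to $Z_{\tau u}$ or $(Z_{\tau u},Z_{\tau v})$. Proposition~\ref{prop:pop} and the central limit theorem show that $U/\sqrt n$ converges in law to the Gaussian vector with density $\varphi(\cdot+\lambda)$.

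Fix $\nu$, and replace $\xi$ by $\xi/\sqrt n$ in \eqref{eq:fourier}. The limiting covariance is nonsingular, so \eqref{eq:char} bounds the new integrand by a fixed Gaussian function for all large $n$. Dominated convergence and Fourier inversion give
\[
n^{\ell/2}\,\E\bigl[H(U)e^{i\nu^\top U}\bigr]\longrightarrow k(-\nu)\,(2\pi)^\ell\varphi(\lambda)=\varphi(\lambda)\int H(t)e^{i\nu^\top t}\dd t.
\]
By L\'evy's continuity theorem, the finite measures $n^{\ell/2}H(t)\,\PP(U\in\mathrm dt)$ converge weakly to $\varphi(\lambda)H(t)\dd t$. Let $\mathcal B\subset[-1,1]^\ell$ be the unit ball of $\R^d$ or the product of two such balls. The function equal to $1/H$ on $\mathcal B$ and zero elsewhere is bounded and almost everywhere continuous. Integrating it gives
\[
n^{\ell/2}\,\PP(U\in\mathcal B)\longrightarrow\varphi(\lambda)\operatorname{vol}(\mathcal B).
\]
The sequences $m$ and $b$ were arbitrary, so the same limit holds for the supremum defining $\pi_n$. This proves (II).\qed

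\end{document}
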